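# A Reverse Depth Separation and the Sharpness of A Priori Estimates for Networks with Shortcut Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The a priori estimate of Li, Luo and Ma gives two-layer networks, ResNet and DenseNet the same guarantee for learning Barron functions under weighted path norm regularization. We show that the deep estimators are strictly worse. Let the inputs be uniform on $[0,1]^d$ with $d\ge4$. For a large DenseNet or ResNet and every regularization parameter $\lambda>0$, the worst-case risk over targets of Barron norm at most $B$ is $\min\{1,\lambda B/\sqrt n+B^2/n\}$, up to a factor $n^{o(1)}$. The two-layer estimator, in contrast, attains the minimax rate $n^{-1-2/d}$ up to logarithms. In dimension four, a fixed accuracy takes at most $B^{8/7+o(1)}$ samples with two layers, and at least $B^{2-o(1)}$ with DenseNet. For other input distributions the gap is unbounded: $O(1)$ samples against $B^{2-o(1)}$.

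## 1 Introduction

One goal of learning theory is to predict, before training, how well an architecture will learn a given function. Such *a priori* estimates were proved for two-layer networks in [2] and for ResNet in [3]. Li, Luo and Ma [1] extended them to a family of directed acyclic graphs with shortcut connections, which includes DenseNet. They minimize the empirical risk on $n$ exactly labeled samples plus $\lambda/\sqrt n$ times the weighted path norm. For $\lambda\gtrsim\sqrt{\log d}$, they bound the population risk, with probability $1-\delta$, by a multiple of

$$\frac{\|f^*\|_{\mathcal B}^2}{N_{\rm non}}+\frac{\lambda(\|f^*\|_{\mathcal B}+1)+\sqrt{\log(1/\delta)}}{\sqrt n}.\tag{1}$$

Here $\|f^*\|_{\mathcal B}$ is the Barron norm of the target and $N_{\rm non}$ is the number of nonlinearities. The architecture enters only through $N_{\rm non}$. Since the norm also penalizes depth exponentially, one might expect any refinement of (1) for two-layer networks to carry over to DenseNet.

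Earlier comparisons of norm-controlled networks favor depth. For weight decay and uniform inputs on a product of spheres, Parkinson et al. [4] found functions that three layers learn from polynomially many samples and two layers do not. They also ruled out the reverse: in their setting, polynomial sample complexity with two layers implies the same with three. The preprint [5] separates deep from shallow networks in approximation at a fixed norm budget, and Nakhleh and Nowak [6] showed that deep path norm balls nevertheless have small complexity. For two layers and noisy labels, Parhi and Nowak [7] obtained nearly minimax rates. We know of no earlier result in which depth makes a path norm regularized estimator polynomially worse.

We determine how far the second term of (1) can be improved, and the answer depends on the architecture. For $d\ge4$, targets of Barron norm at most $B$, and the best $\lambda$ for each estimator, we obtain the following.

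| | Two-layer network | Large DenseNet or ResNet |
|---|---|---|
| Worst-case risk, uniform inputs, $B$ fixed | $n^{-1-2/d+o(1)}$ | $n^{-1+o(1)}$ |
| Samples for a fixed small risk, uniform inputs | at most $B^{2d/(d+3)+o(1)}$ | $B^{2+o(1)}$ |
| Samples for a fixed small risk, example of Theorem 3 | $O(1)$ | $B^{2+o(1)}$ |

The hard target is a triangle wave in one coordinate. We show that a deep network can interpolate it on the sample with a much smaller norm than any network needs to approximate it. The network keeps a look-up table of the few teeth that the sample meets in each small cube, and it moves a single tooth to the stored position instead of building them all.

Comparing the cost of interpolation with that of approximation is the strategy of Ardeshir, Hsu and Sanford [8], who used it for two-layer networks and parities. Our bound on oscillation along lines is a form of a result in [6], and composing triangle waves goes back to Telgarsky [9]. The tables use Kashin representations [10]. That depth makes rough functions cheaper is also the subject of [5].

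Section 2 fixes notation and recalls known results. Section 3 introduces the tables. Section 4 states the theorems, and Section 5 proves them and applies them to DenseNet. Section 6 concludes, and the Appendix constructs the tables.

## 2 Preliminaries

Let $\Omega=[0,1]^d$ with $d\ge2$. We write $\sigma(t)=\max\{t,0\}$, $\mathcal T(t)=\min\{\sigma(t),1\}$ and $\Lambda(t)=\sigma(1-|t|)$. Positive constants $c,C$ depend only on $d$ and may change from line to line. The sample size $n$ always exceeds a threshold that depends only on $d$. The population and empirical $L^2$ norms are $\|\cdot\|$ and $\|\cdot\|_S$.

### 2.1 Networks and the Weighted Path Norm

As in [1, Remark 1], networks receive the extended input $(x,1)$, so biases count as weights. The weighted path norm $\|\theta\|_{\rm P}$ sums, over all paths from input to output, the absolute product of the weights, with a factor $3$ for each nonlinearity. Eliminating the purely linear nodes does not increase this norm. It brings a network with $N$ nonlinearities to the form

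$$g_j(x)=w_j\cdot x+b_j+\sum_{i<j}c_{ji}\,\sigma(g_i(x)),\quad 1\le j\le N+1,\qquad f(x;\theta)=g_{N+1}(x).\tag{2}$$

The norm of (2) is $P_{N+1}$, where $P_j=\|w_j\|_1+|b_j|+3\sum_{i<j}|c_{ji}|P_i$. By induction, a network is $\|\theta\|_{\rm P}$-Lipschitz for the $\ell_\infty$ metric. A two-layer network $\sum_j a_j\sigma(w_j\cdot x+b_j)$ has norm $3\sum_j|a_j|(\|w_j\|_1+|b_j|)$.

### 2.2 Barron Norm and Complexity Bounds

The Barron norm $\|f\|_{\mathcal B}$ is the infimum of $\mathbb E|a|(\|w\|_1+|b|)$ over representations $f(x)=\mathbb E[a\sigma(w\cdot x+b)]$ on $\Omega$. For a class $\mathcal E$ of functions and independent uniform signs $\varepsilon_i$, put

$$\mathrm{Rad}_n(\mathcal E)=\sup_{X_1,\dots,X_n\in\Omega}\ \mathbb E_\varepsilon\sup_{e\in\mathcal E}\Big|\frac1n\sum_i\varepsilon_ie(X_i)\Big|.$$

We use three known results.

**Fact A** ([1, Theorem 5]). The networks of norm at most $Q$ have $\mathrm{Rad}_n\le3Q\sqrt{2\log(2d+2)/n}$.

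**Fact B** ([11, Theorem 1], for the square loss). For $n$ i.i.d. points from any distribution, with probability at least $1-1/n$, every $e\in\mathcal E$ satisfies
$$\|e\|^2\le2\|e\|_S^2+C\,\mathrm{Rad}_n(\mathcal E)^2\log^3n.$$

The statement in [11] has a further term of order $\sup|e|^2\log n/n$. It is absorbed here, because a sample that repeats one point shows $\sup|e|\le\sqrt{2n}\,\mathrm{Rad}_n(\mathcal E)$.

**Fact C** ([12], completing [13]). For every probability measure $\tau$ on the sphere $S^d$ and every $m\ge1$, there is a probability measure $\tau'$ with at most $m$ atoms such that
$$\sup_{z\in S^d}\Big|\int|v\cdot z|\,d(\tau-\tau')(v)\Big|\le Cm^{-1/2-3/(2d)}.$$

## 3 Look-up Tables and Their Weighted Path Norm

### 3.1 Realization on a Finite Set

Fix a set $X\subset\Omega$ of at most $n$ points.

**Definition 1.** A function is *$(Q,N)$-realizable* if it agrees on $X$ with a network (2) of norm at most $Q$ with at most $N$ nonlinearities.

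In a linear combination, the sizes add, and the norms add after multiplication by the absolute coefficients. We need two further operations.

**Lemma 1.** *Let $f$ be $(Q,N)$-realizable and let $g$ be $(Q',N')$-realizable.*

1. *If $\varphi(t)=c_0+\sum_{j=1}^mc_j\sigma(t-t_j)$ with $|t_j|\le2$, then $\varphi\circ f$ is $\big(|c_0|+3(Q+2)\sum_{j\ge1}|c_j|,\ N+m\big)$-realizable.*
2. *If $|f|,|g|\le1$ on $X$, then $fg$ is $\big(18(Q+Q')+38,\ N+N'+2n+2\big)$-realizable.*

*Proof.* Part 1 follows from (2). For part 2, write $fg=\frac14((f+g)^2-(f-g)^2)$. Replace each square by its piecewise linear interpolant at $\pm2$ and at the values its argument takes on $X$. The interpolant is convex on $[-2,2]$, with slopes in $[-4,4]$ and at most $n+1$ pieces. So part 1 applies with $c_0=4$ and $\sum_{j\ge1}|c_j|\le12$. The two squares share the networks for $f$ and $g$. ∎

### 3.2 Tables

For $a\in\{0,\dots,K\}^d$, let $\chi_a(x)=\prod_i\Lambda(Kx_i-a_i)$. These functions form a partition of unity on $\Omega$.

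**Definition 2.** A *table of resolution $K$* is a function $\sum_ay_a\chi_a$ with all $|y_a|\le1$. We denote the set of these tables by $\mathcal H_K$.

Fix a residue class $\nu\in\{0,1,2\}^d$. The node sets $\{a':\|a'-a\|_\infty\le1\}$ with $a\equiv\nu\pmod3$ are disjoint. Assigning one value to each set gives the following property.

> **(P)** Given numbers $t_a\in[-1,1]$ for $a\equiv\nu\pmod 3$, some table in $\mathcal H_K$ equals $t_a$ on all of $\operatorname{supp}\chi_a$, for every such $a$.

From now on, put $s=\max\{1,4/d\}$.

**Proposition 1** (Cost of a table). *Let $K$ be the least power of two with $K^d\ge n$. Every table in $\mathcal H_K$ is $(Q_n,n^{5+o(1)})$-realizable, where*
$$Q_n=n^{s/2}(\log n)^C\quad(d\ne4),\qquad Q_n=n^{1/2}e^{C\sqrt{\log n}}\quad(d=4).$$

The proof is in the Appendix. For $d\ge4$, Fact A shows that the exponent $1/2$ cannot be lowered.

## 4 Main Results

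### 4.1 Setup

The sample $S$ consists of i.i.d. points $X_1,\dots,X_n\sim\mathcal D$ with labels $f^*(X_i)$. The risks and the objective are those of [1]:

$$R_{\mathcal D}(\theta)=\tfrac12\|\mathcal Tf(\cdot;\theta)-f^*\|^2,\qquad R_S(\theta)=\tfrac12\|\mathcal Tf(\cdot;\theta)-f^*\|_S^2,$$
$$J_{S,\lambda}(\theta)=R_S(\theta)+\mu\|\theta\|_{\rm P},\qquad\mu=\lambda/\sqrt n.$$

Statements about $\theta_{S,\lambda}$ hold for every minimizer of $J_{S,\lambda}$ in the architecture concerned. The targets belong to
$$\mathcal F_B=\{f^*:\ \|f^*\|_{\mathcal B}\le B,\ \ \tfrac14\le f^*\le\tfrac34\},\qquad B\ge13.$$
We put $\alpha=2d/(d+3)$. With a sufficiently large $C$, we put $\omega_n=(\log n)^C$ if $d\neq4$, and $\omega_n=e^{C\sqrt{\log n}}$ if $d=4$.

### 4.2 Main Theorems

We consider large architectures, for which the first term of (1) is negligible.

**Assumption 1.** The architecture realizes every network (2) with $N\le n^6$, with no increase in the weighted path norm.

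Section 5.6 verifies this assumption for DenseNet and ResNet.

**Theorem 1** (Lower bound for deep networks). *Let $\mathcal D$ be uniform on $\Omega$, and let Assumption 1 hold.*

1. *There is a two-layer network $f^*\in\mathcal F_B$, depending only on $d,n,B$, such that with probability at least $1-1/n$, simultaneously for all $\lambda>0$,*
$$R_{\mathcal D}(\theta_{S,\lambda})\ge c\min\Big\{1,\frac{B^2}{n^s\omega_n}\Big\}.$$
2. *For every $\lambda>0$ there is $f^*\in\mathcal F_B$ such that $R_{\mathcal D}(\theta_{S,\lambda})\ge c\min\{1,\lambda B/\sqrt n\}$ for every sample.*

Part 2 is a shrinkage effect. It shows that the term $\lambda B/\sqrt n$ in (1) is attained. Part 1 is caused by depth, and it covers every rule for choosing $\lambda$, including data-dependent ones.

**Remark 1.** For $d\ge4$ we have $s=1$, and Theorem 1 is sharp up to $n^{o(1)}$. Indeed, a routine use of Facts A and B (Section 5.4) shows that for every $\mathcal D$ and $f^*\in\mathcal F_B$, with probability at least $1-1/n$,
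$$R_{\mathcal D}(\theta_{S,\lambda})\le C\Big(\frac{\lambda B}{\sqrt n}+\frac{B^2\log^3n}{n}\Big).\tag{3}$$

**Theorem 2** (Two-layer networks do better). *Let $\mathcal D$ be uniform on $\Omega$, $f^*\in\mathcal F_B$ and $\lambda>0$. For a two-layer network of width at least $n+1$, each of the following holds with probability at least $1-1/n$:*
$$R_{\mathcal D}(\theta_{S,\lambda})\le C\Big(\frac{\lambda B^3}{\sqrt n}+\frac{B^2\log^7n}{n^{1+2/d}}\Big),\tag{4}$$
$$R_{\mathcal D}(\theta_{S,\lambda})\le C\Big(\frac{\lambda B}{\sqrt n}+\Big(\frac{B^\alpha\log n}{n}\Big)^{2/(2+\alpha)}\Big).\tag{5}$$
*Conversely, for every estimator there is a target in $\mathcal F_B$ on which its risk is at least $cn^{-1-2/d}$ with probability at least $1/4$.*

The exponent in (4) agrees with that of the sampling numbers of the Fourier-analytic Barron space [14]. Bound (5) is the noiseless counterpart of the rate in [7].

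**Theorem 3** (Unbounded separation). *Let $d\ge4$, and let $Q$ be a sufficiently large power of four. There are a distribution $\mathcal D$ on $[0,1]^{d+2}$ and a target $f^*\in\mathcal F_{Q+1}$ such that, for every $n$, the following hold with probability at least $1-3/n$.*

1. *A two-layer network of any width, with $0<\lambda\le1/(4\sqrt n\,Q^3)$, has $R_{\mathcal D}(\theta_{S,\lambda})\le C\log^3n/n$. The constant does not depend on $Q$.*
2. *If $n\omega_n\le Q^2$, an architecture satisfying Assumption 1 has $R_{\mathcal D}(\theta_{S,\lambda})\ge1/1600$ for all $\lambda>0$.*

By (3), the range of $n$ in part 2 is optimal up to a factor $Q^{o(1)}$.

## 5 Proof of Theorems and Applications

For a positive integer $k$, let $\psi_k(t)=2\operatorname{dist}(kt,\mathbb Z)$. This wave has $k$ teeth of height one on $[0,1]$, where
$$\psi_k(t)=2k\,\sigma(t)+4k\sum_{j=1}^{2k-1}(-1)^j\sigma\Big(t-\frac j{2k}\Big).$$
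Hence $\|\psi_k\|_{\mathcal B}\le12k^2$. Our targets are $f_{a,k}(x)=\frac14+a\psi_k(x_1)$ with $0<a\le\frac12$.

### 5.1 The Cost of Approximating a Wave

**Lemma 2.** *If $\|\theta\|_{\rm P}\le2ak^2$, then $\|\mathcal Tf(\cdot;\theta)-f_{a,k}\|_{L^2(\Omega)}\ge a/7$.*

*Proof.* For a continuous piecewise linear $g$ on $[0,1]$, extend $g'$ by zero to $\mathbb R$, and let $V(g)$ be its total variation. Then $V$ is a seminorm, and
$$V(g)=2\int_0^\infty\big(N_+(y)+N_-(y)\big)\,dy,$$
where $N_\pm(y)$ counts the maximal intervals on which $\pm g'>y$, ignoring breakpoints.

Applying $\sigma$ or $\mathcal T$ to $g$ multiplies $g'$ by $\mathbf 1\{g\in I\}$ for an interval $I$. On each interval counted by $N_\pm(y)$ the function $g$ is monotone, so $\{g\in I\}$ meets it in at most one interval. Thus neither operation increases $V$.

Fix $x_2,\dots,x_d$ and let $x_1=t$ vary. An affine function has $V\le2\|w\|_1$, so induction in (2) gives $V(g_j)\le2P_j$. Therefore $g=\mathcal Tf(\cdot;\theta)$ has $V(g)\le4ak^2$. Two integrations by parts give
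$$\Big|\int_0^1g(t)\cos(2\pi kt)\,dt\Big|\le\frac{V(g)}{4\pi^2k^2}\le\frac a{\pi^2}.$$
The same integral for $f_{a,k}$ equals $-2a/\pi^2$. By Cauchy–Schwarz, the $L^2$ distance on this line is at least $\sqrt2a/\pi^2>a/7$. Square and integrate over the remaining coordinates. ∎

### 5.2 The Cost of Interpolating a Wave

**Lemma 3.** *There is a number $k_n$ with $k_n^4\le n^s\omega_n$ and the following property. Let $X_1,\dots,X_n$ be i.i.d., with a law that is at most Lebesgue measure on $\{x_1>0\}$. With probability at least $1-1/n$, for every power of two $k\ge k_n$, the function $\psi_k(x_1)$ is $(k^2/100,\ n^{5+o(1)})$-realizable on the sample.*

*Proof.* Take $K$ and $Q_n$ from Proposition 1, and let $\ell=\lceil\log n\rceil$. The support of $\chi_a$ has volume at most $2^d/n$. The probability that it contains at least $\ell$ sample points with $x_1>0$ is therefore at most $2^{d\ell}/\ell!$. This decays faster than any power of $n$, and there are at most $4^dn$ nodes. So with probability at least $1-1/n$, no support contains $\ell$ such points. We work on this event.

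Let $k'$ be the power of two in $[\sqrt{Q_n},2\sqrt{Q_n})$, and let $k=2k'M$ with $M$ a positive integer. Since $\psi_1$ is even and has period one,
$$\psi_k(x_1)=\psi_M(\psi_{k'}(x_1))=\sum_{j=1}^M\Lambda\big(2M(\psi_{k'}(x_1)-\tau_j)\big),\qquad\tau_j=\frac{2j-1}{2M}.\tag{6}$$
At any point at most one term of (6) is nonzero, and none is nonzero when $x_1=0$.

For each node $a$, list without repetition the $\tau_j$ whose term is nonzero at some sample point in $\operatorname{supp}\chi_a$. The list has at most $\ell$ entries. Pad it to length $\ell$ with the value $-1$, whose term vanishes identically, and call the entries $\tau_{a,1},\dots,\tau_{a,\ell}$. Define
$$F(x)=\sum_a\chi_a(x)\sum_{i=1}^\ell\Lambda\big(2M(\psi_{k'}(x_1)-\tau_{a,i})\big).$$
At a sample point, the inner sum equals $\psi_k(x_1)$ whenever $\chi_a(x)\ne0$. Hence $F=\psi_k(x_1)$ on the sample, however close the sample points are to one another.

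For $\nu\in\{0,1,2\}^d$, let $\chi^\nu=\sum_{a\equiv\nu}\chi_a\in\mathcal H_K$. By (P), there is $h_{\nu,i}\in\mathcal H_K$ that equals $\tau_{a,i}$ on $\operatorname{supp}\chi_a$ for all $a\equiv\nu$. Then
$$F(x)=\sum_\nu\sum_{i=1}^\ell\chi^\nu(x)\,\Lambda\big(2M(\psi_{k'}(x_1)-h_{\nu,i}(x))\big).$$

The map $t\mapsto\Lambda(2Mt)$ is a combination of three ReLUs with total absolute coefficient $8M$. The wave $\psi_{k'}$ has norm at most $36k'^2$ and $2k'\le n$ nonlinearities. Lemma 1 and Proposition 1 therefore realize $F$ with $n^{5+o(1)}$ nonlinearities, uniformly in $M$, and with norm at most
$$C\ell M(k'^2+Q_n)\le C_0\ell k'k,$$
where $C_0\ge1$ depends only on $d$. Take $k_n=100C_0\ell k'$. Then $k_n^4\le C\ell^4Q_n^2\le n^s\omega_n$, and every power of two $k\ge k_n$ is a multiple of $2k'$. ∎

### 5.3 Lower Bounds for Deep Networks

*Proof of Theorem 1.* Given $a_0\in(0,\frac12]$, let $k$ be the least power of two with $k^2\ge B/(13a_0)$, and put $a=B/(13k^2)$. Then
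$$a_0/4<a\le a_0,\qquad ak^2=B/13\ge1,\qquad\|f_{a,k}\|_{\mathcal B}\le\tfrac14+\tfrac{12}{13}B\le B.$$
So $f^*=f_{a,k}$ belongs to $\mathcal F_B$. By Lemma 2,
$$\|\theta\|_{\rm P}\le2ak^2\quad\Longrightarrow\quad R_{\mathcal D}(\theta)\ge a^2/98\ge a_0^2/1600.\tag{7}$$

For part 1, take $a_0=\min\{\frac12,B/(13k_n^2)\}$, so that $k\ge k_n$. On the event of Lemma 3, the architecture contains an interpolant $\tilde\theta$ with $\|\tilde\theta\|_{\rm P}\le\frac14+ak^2/100\le2ak^2$. For every $\lambda>0$,
$$\mu\|\theta_{S,\lambda}\|_{\rm P}\le J_{S,\lambda}(\theta_{S,\lambda})\le J_{S,\lambda}(\tilde\theta)=\mu\|\tilde\theta\|_{\rm P}.\tag{8}$$
Now apply (7) and $k_n^4\le n^s\omega_n$.

For part 2, take $a_0=\min\{\frac12,\sqrt{\mu B/13}\}$. The constant network $\frac14$ has objective at most $a^2/2+\mu/4$. Hence $\|\theta_{S,\lambda}\|_{\rm P}\le B/26+\frac14\le2ak^2$, and (7) applies again. ∎

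### 5.4 Upper Bounds

The contraction inequality and Fact A show that the functions $\mathcal Tf(\cdot;\theta)-f^*$ with $\|\theta\|_{\rm P}\le Q$ have $\mathrm{Rad}_n\le CQ/\sqrt n$ when $Q\ge1$. By Fact B, with probability at least $1-1/n$,
$$R_{\mathcal D}(\theta)\le2R_S(\theta)+CQ^2\log^3n/n\qquad\text{whenever }\|\theta\|_{\rm P}\le Q.\tag{9}$$

On the sample, $f^*\in\mathcal F_B$ lies in the convex hull of the compact set $\{\pm B\sigma(w\cdot x+b):\|w\|_1+|b|\le1\}\subset\mathbb R^n$. By Carathéodory's theorem, a two-layer network of width $n+1$ and norm at most $3B$ interpolates it. So under Assumption 1, and also in the setting of Theorem 2,
$$\|\theta_{S,\lambda}\|_{\rm P}\le3B,\qquad R_S(\theta_{S,\lambda})\le3\mu B.\tag{10}$$
Together, (9) and (10) prove (3).

*Proof of Theorem 2.* Write $\hat f=f(\cdot;\theta_{S,\lambda})$. Since $\hat f$ has two layers, (10) gives $\|\hat f\|_{\mathcal B}\le B$.

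*Bound (4).* The error $\hat e=\hat f-f^*$ has Barron norm at most $2B$, so $|\hat e|\le2B$. Because $\frac14\le f^*\le\frac34$,
$$|\mathcal T\hat f-f^*|\ge\min\{|\hat e|,\tfrac14\}\ge|\hat e|/(8B).$$
Thus $\|\hat e\|_S^2\le384\mu B^3$.

Let $\mathcal E_\rho=\{e:\|e\|_{\mathcal B}\le2B,\ \|e\|\le\rho\}$. Split $\Omega$ into $K^d$ equal cubes, where now $K\le n$ is any positive integer, and let $\Pi$ average over each cube. We bound the complexities of $\Pi\mathcal E_\rho$ and $(I-\Pi)\mathcal E_\rho$ separately.

In the orthonormal basis of normalized cube indicators, $\Pi e$ has coefficients of Euclidean norm at most $\rho$. At every point, the vector of basis values has norm $K^{d/2}$. Cauchy–Schwarz gives $\mathrm{Rad}_n(\Pi\mathcal E_\rho)\le\rho\sqrt{K^d/n}$.

The function $(I-\Pi)e$ lies in $2B$ times the closed symmetric convex hull of the functions $(I-\Pi)\sigma(w\cdot x+b)$ with $\|w\|_1+|b|\le1$. Each of these is bounded by $1/K$. As maps from $(w,b)$ in $\ell_1$ to the supremum norm, they are $2$-Lipschitz. Take a $1/(Kn)$-net of the parameters with at most $(3Kn)^{d+1}$ points. Massart's finite class lemma gives
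$$\mathrm{Rad}_n((I-\Pi)\mathcal E_\rho)\le CBK^{-1}\sqrt{\log n/n}.$$

By Fact B, with probability at least $1-1/n$, every $e\in\mathcal E_\rho$ satisfies
$$\|e\|^2\le2\|e\|_S^2+C_1\rho^2\frac{K^d\log^3n}n+C_1\frac{B^2\log^4n}{K^2n}.$$
Choose
$$K=\Big\lfloor\Big(\frac n{4C_1\log^3n}\Big)^{1/d}\Big\rfloor,\qquad\rho^2=4\Big(768\mu B^3+C_1\frac{B^2\log^4n}{K^2n}\Big).$$
If $\|\hat e\|>\rho$, then $e=\rho\hat e/\|\hat e\|$ lies in $\mathcal E_\rho$, and the inequality gives $\rho^2\le\rho^2/2$, a contradiction. Hence $\|\hat e\|\le\rho$. Truncation does not increase the error, and $K^{-2}\le Cn^{-2/d}\log^3n$, so (4) follows.

*Bound (5).* Put $\eta=(B^\alpha\log n/n)^{1/(2+\alpha)}$. We may assume $\eta<1$, and then $B/\eta\le n^C$. Since $\sigma(t)=(t+|t|)/2$, the function $\hat f$ is an affine function plus a combination of two integrals $\int|v\cdot(x,1)|\,d\tau_\pm(v)$ over $S^d$. All the coefficients are bounded by $B$.

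Apply Fact C with $m=\lceil C(B/\eta)^\alpha\rceil$, and round the resulting $O(m)$ parameters to multiples of $c\eta/(Bm)$. This shows that $\hat f$ is uniformly within $\eta$ of a member of a fixed finite set $\mathcal G$ with $\log|\mathcal G|\le C(B/\eta)^\alpha\log n$.

For $g\in\mathcal G$, the variable $(\mathcal Tg-f^*)^2$ takes values in $[0,1]$. The multiplicative Chernoff bound and a union bound show that, with probability at least $1-1/n$,
$$\|\mathcal Tg-f^*\|^2\le2\|\mathcal Tg-f^*\|_S^2+8\log(n|\mathcal G|)/n\qquad\text{for all }g\in\mathcal G.$$
The last term is at most $C\eta^2$. With (10), this gives $R_{\mathcal D}(\theta_{S,\lambda})\le C(\mu B+\eta^2)$.

*The converse.* Let $\delta=(2n)^{-1/d}$. The targets $\frac12$ and $\frac12+\sigma(\delta-\sum_ix_i)/(4d)$ belong to $\mathcal F_B$, and their squared distance is $c\delta^{d+2}$. They differ on a set of volume at most $1/(2n)$, so they produce the same labels with probability at least $1/2$. On that event, any estimate is at least half their distance from one of them. ∎

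### 5.5 The Unbounded Separation

We add two coordinates of small scale. The first reveals the label everywhere. The second reveals it only on a few atoms, and only after a gating operation that is expensive with two layers.

*Proof of Theorem 3.* Let $Q=k^2$ and $G=300$, and write points as $(x,u,v)\in\Omega\times[0,1]^2$. For $1\le j\le G$, put $z_j=(0,j/G,0,\dots,0)\in\Omega$ and
$$A_j=(z_j,0,0),\qquad A_j'=\Big(z_j,\ \frac{\mathbf 1\{j\text{ even}\}}Q,\ \frac G{2Q}\Big).$$
With probability $1/2$, the distribution $\mathcal D$ picks one of these $2G$ atoms uniformly. Otherwise it picks $(x,\psi_k(x_1)/Q,0)$ with $x$ uniform on $\Omega$. The target is
$$f^*=\tfrac14+\tfrac12\big(\sigma(Qu)-\sigma(Qu-1)\big)\in\mathcal F_{Q+1}.$$

*Part 1.* All atoms occur in the sample with probability at least $1-2Ge^{-n/(4G)}\ge1-1/n$. Assume that they do. Write the minimizer as
$$\hat f=\sum_ia_i\sigma(w_i\cdot x+\beta_iu+\gamma_iv+b_i).$$
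The single neuron $\sigma(Qu/2+1/4)$ agrees with $f^*$ on the support of $\mathcal D$. Comparing objectives gives
$$\sum_i|a_i|\big(\|w_i\|_1+|\beta_i|+|\gamma_i|+|b_i|\big)\le\frac Q2+\frac14,\qquad R_S(\theta_{S,\lambda})\le2\mu Q\le\frac1{2nQ^2}.\tag{11}$$
So every residual is at most $1/Q$ in absolute value, and truncation is inactive on the sample. It follows that
$$\Delta:=\sum_{j=1}^G(-1)^j\big(\hat f(A_j')-\hat f(A_j)\big)\ge\frac G4-\frac{2G}Q.$$

To bound $\Delta$ from above, consider neuron $i$ and move from $A_j$ to $A_j'$, first in $v$ and then in $u$. The first increment is $\sigma(t_j+\gamma_iG/(2Q))-\sigma(t_j)$, with $t_j$ affine in $j$. It is monotone in $j$ and lies between $0$ and $\gamma_iG/(2Q)$. Its alternating sum is therefore at most $|\gamma_i|G/(2Q)$ in absolute value. The second increments contribute at most $(G/2)|\beta_i|/Q$. Hence
$$\sum_i|a_i|(|\beta_i|+|\gamma_i|)\ge\frac{2Q}G\Delta\ge\frac Q2-4.$$

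By (11), this leaves $\sum_i|a_i|(\|w_i\|_1+|b_i|)\le5$. Change to the coordinates $(x,Qu,2Qv/G)$, in which $\mathcal D$ is still supported in the unit cube. There $\hat f$ has weighted path norm at most $3(5+G/2)$, an absolute constant. Applying (9) in these coordinates, together with (11), proves part 1.

*Part 2.* The hypothesis gives $k\ge k_n$. Lemma 3 applies to the $x$-components of the sample. With probability at least $1-1/n$, it yields a network $F(x)$ of norm at most $Q/100$ that equals $\psi_k(x_1)$ on them. In particular, $F$ vanishes at the sampled atoms.

The network $\Gamma=\sigma\big(2Qv/G-\psi_{G/2}(x_2)\big)$ vanishes when $v=0$ and equals $\mathbf 1\{j\text{ even}\}$ at $A_j'$. It has $G+1$ nonlinearities and norm at most $6Q/G+27G^2$. Thus $\frac14+\frac12(F+\Gamma)$ interpolates the sample, and its norm is at most $Q/50$ for large $Q$. By (8), $\|\theta_{S,\lambda}\|_{\rm P}\le Q/50$ for all $\lambda>0$.

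Let $\hat f=f(\cdot;\theta_{S,\lambda})$. By Lemma 2, the function $x\mapsto\mathcal T\hat f(x,0,0)$ is at $L^2(\Omega)$ distance at least $1/14$ from $f_{1/2,k}$. Replacing $u=0$ by $u=\psi_k(x_1)/Q$ changes $\hat f$ by at most $1/50$. On the continuous part of $\mathcal D$ the label is $f_{1/2,k}(x)$, so
$$R_{\mathcal D}(\theta_{S,\lambda})\ge\frac14\Big(\frac1{14}-\frac1{50}\Big)^2>\frac1{1600}.\qquad∎$$

### 5.6 Applications to DenseNet and ResNet

**Corollary 1.** *Consider the DenseNet of [1] with at least $n^6$ blocks and any growth rate, or its ResNet with at least $n^6$ blocks and state dimension at least $d+1+n^6$. Let the inputs be uniform, and tune $\lambda$ in any way.*

1. *For $d\ge3$ and fixed $B$, the worst-case risk over $\mathcal F_B$ exceeds that of the tuned two-layer estimator by a factor of at least $n^{1+2/d-s-o(1)}$. For $d=4$, this factor is $n^{1/2-o(1)}$.*
2. *For $d\ge2$, learning all of $\mathcal F_B$ to a sufficiently small fixed risk requires at least $B^{\min\{2,d/2\}-o(1)}$ samples. The two-layer estimator needs at most $B^{2d/(d+3)+o(1)}$.*

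*Proof.* To realize (2) in a DenseNet, let the first layer copy $(x,1)$. Let block $j$ compute $\sigma(g_j)$ in one hidden unit and write it, with weight one, into a new channel. Let the output layer compute $g_{N+1}$, and set all other trainable weights to zero. In a ResNet, block $j$ writes into a coordinate that has not yet been used. Both constructions preserve the weighted path norm, so Assumption 1 holds. Now compare Theorem 1(1) with (4) and (5) for small $\lambda$. ∎

**Remark 2.** The interpolants have only $O(\log\log n)$ nonlinear layers if $d\ne4$, and $O(\sqrt{\log n})$ if $d=4$. That many DenseNet blocks therefore suffice when the block width and the growth rate are at least $n^6$. Theorem 1 also holds when the factor $3$ in the norm is replaced by any constant $\xi\ge1$, with constants depending on $\xi$. Lemma 2 uses only $\xi\ge1$, and the constructions lose a constant factor per layer. So no fixed increase of the depth penalty removes the effect.

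## 6 Conclusion

For large networks with shortcut connections, a smaller regularization parameter can improve the a priori estimate of [1] to about $B^2/n$ and no further, already for uniform inputs in dimension four. Two-layer networks do polynomially better on the same targets, and unboundedly better for some input distributions. Depth lowers the cost of memorizing a sample, while the cost of an oscillating target keeps the same order.

Our lower bounds concern worst-case targets and heavily overparametrized architectures. We have not determined the smallest architecture that shows the effect, or whether the exponents for $d=2,3$ are optimal. Noisy labels and weight decay are not covered.

## References

[1] Y. Li, T. Luo and C. Ma. Nonlinear weighted directed acyclic graph and a priori estimates for neural networks. arXiv:2103.16355, 2021.

[2] W. E, C. Ma and L. Wu. A priori estimates of the population risk for two-layer neural networks. *Commun. Math. Sci.* 17, 2019.

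[3] W. E, C. Ma and Q. Wang. A priori estimates of the population risk for residual networks. arXiv:1903.02154, 2019.

[4] S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024. arXiv:2402.08808.

[5] Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. Preprint, arXiv:2612.20642, 2026.

[6] J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

[7] R. Parhi and R. D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory* 69, 2023.

[8] N. Ardeshir, D. Hsu and C. Sanford. Intrinsic dimensionality and generalization properties of the R-norm inductive bias. *COLT*, 2023.

[9] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[10] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56, 2010.

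[11] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010. Full version: arXiv:1009.3896.

[12] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

[13] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

[14] F. Voigtlaender. $L^p$ sampling numbers for the Fourier-analytic Barron space. arXiv:2208.07605, 2022.

## Appendix A. Construction of the Tables

We write a fine table as an average of products of a sign pattern and a coarse table. The gain comes from Lemma 1(2): a product costs a constant times the *sum* of the costs of its factors.

**Lemma 4** (Kashin representation). *For each integer $R\ge2$ there is a probability distribution on $\{\pm1\}^R$ with at most $R^4$ atoms and the following property. Let $\varepsilon=(\varepsilon^1,\dots,\varepsilon^d)$ consist of independent draws from it. Every array $(y_r)_{r\in\{0,\dots,R-1\}^d}$ with entries in $[-1,1]$ can be written as*
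$$y_r=(3R)^{d/2}\,\mathbb E\Big[t(\varepsilon)\prod_i\varepsilon^i_{r_i}\Big]$$
*for a function $t$ with $|t|\le1$.*

*Proof.* By Carathéodory's theorem, some distribution with at most $\binom R2+\binom R4+1\le R^4$ atoms has the same moments of degrees two and four as the uniform distribution. For an array $g$, put $Z=\sum_rg_r\prod_i\varepsilon^i_{r_i}$. Then $\mathbb EZ^2=\|g\|_2^2$ and $\mathbb EZ^4\le3^d\|g\|_2^4$. The latter follows by induction on $d$ from $\mathbb E(\sum_j\varepsilon_jz_j)^4\le3(\sum_jz_j^2)^2$ and Minkowski's inequality. For $g\neq0$, Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge3^{-d/2}\|g\|_2\ge(3R)^{-d/2}\|g\|_1.$$
The arrays with the stated representation form a compact convex set. Its support function is $(3R)^{d/2}\mathbb E|Z|\ge\|g\|_1$, so it contains the cube $[-1,1]^{R^d}$. ∎

*Proof of Proposition 1.* We construct bounds $Q(K),N(K)$ such that every table in $\mathcal H_K$ is $(Q(K),N(K))$-realizable. A table in $\mathcal H_1$ is a sum of $2^d$ products of affine functions. So Lemma 1 gives $Q(1)\le C$ and $N(1)\le Cn$.

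*One step.* Let $K=RK'\le n$ and $h=\sum_ay_a\chi_a\in\mathcal H_K$. Write $a=Rb+r$ with $b\in\{0,\dots,K'\}^d$ and $r\in\{0,\dots,R-1\}^d$, and set $y_a=0$ outside the grid. For each $b$, Lemma 4 represents the array $(y_{Rb+r})_r$ by a function $t_b(\varepsilon)$.

For $\nu\in\{0,1,2\}^d$, property (P) gives a table $h_{\nu,\varepsilon}\in\mathcal H_{K'}$ that equals $t_b(\varepsilon)$ on $\{x\in\Omega:\|K'x-b\|_\infty\le1\}$ for each $b\equiv\nu\pmod3$. This set contains the support of every fine function $\chi_{Rb+r}$. Put
$$\phi_{\nu,\varepsilon}(x)=\prod_{i=1}^d\Bigg(\sum_{b_i\equiv\nu_i}\ \sum_{r_i=0}^{R-1}\varepsilon^i_{r_i}\,\Lambda(Kx_i-Rb_i-r_i)\Bigg).$$
Expanding the product and using Lemma 4 gives, on $\Omega$,
$$h=(3R)^{d/2}\sum_\nu\mathbb E\big[\phi_{\nu,\varepsilon}\,h_{\nu,\varepsilon}\big].$$

Each factor of $\phi_{\nu,\varepsilon}$ is bounded by one and has $K$ linear pieces, with slopes at most $2K$ in absolute value. By Lemma 1, $\phi_{\nu,\varepsilon}$ is $(CK^2,Cn)$-realizable. The expectation has at most $R^{4d}$ terms. One more use of Lemma 1(2) yields
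$$Q(K)\le CR^{d/2}\big(K^2+Q(K')\big),\qquad N(K)\le CR^{4d}\big(n+N(K')\big).$$
This step adds a bounded number of nonlinear layers.

*Choice of scales.* Let $K=2^\kappa$ be as in the proposition, so that $K<2n^{1/d}$. Iterate along $K_j=2^{\kappa_j}$ with $\kappa=\kappa_0>\dots>\kappa_p=0$. This gives
$$Q(K)\le C^p\max_{j<p}E_j,\qquad E_j=(K/K_{j+1})^{d/2}K_j^2,\qquad N(K)\le C^pK^{4d}n.$$

- If $d>4$, take $\kappa_{j+1}=\lfloor4\kappa_j/d\rfloor$. Then $E_j\le(2K)^{d/2}$ and $p=O(\log\kappa)$.
- If $d=4$, take $\kappa_{j+1}=\max\{\kappa_j-\lceil\sqrt\kappa\rceil,0\}$. Then $E_j\le4^{\lceil\sqrt\kappa\rceil}K^2$ and $p\le\lceil\sqrt\kappa\rceil$.
- If $d<4$, take $\kappa-\kappa_{j+1}=\min\{\kappa,\ \lfloor4(\kappa-\kappa_j)/d\rfloor+1\}$. Then $E_j\le2^{d/2}K^2$ and $p=O(\log\kappa)$.

Since $\kappa=O(\log n)$, in each case $Q(K)\le Q_n$ and $N(K)\le n^{5+o(1)}$. ∎
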